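\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\x{{\bf x}}\def\p{{\bf p}}\def\q{{\bf q}}\def\cc{{\bf c}}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}\def\mB{{\mathbb B}}
\def\cD{{\mathcal D}}\def\cE{{\mathcal E}}\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}\def\cM{{\mathcal M}}
\def\sT{{\mathsf T}}\def\ALG{{\rm ALG}}\def\aL{\alpha_{\rm Lip}}\def\dist{{\rm dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Binary perceptron algorithmic threshold -- parametric fl RDT is exact for Lipschitz algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Parametric \emph{fully lifted random duality theory} (fl RDT) drops the ordering normally imposed on the so-called $\cc$ sequence. Stojnic \cite{StABP} proposed that its lifting levels then approach the \emph{algorithmic} threshold of the binary perceptron.

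We prove this for Gaussian data and algorithms with a dimension-free Lipschitz constant, with the overlap parameters stationary and $\cc$ optimized. We start from the stochastic control description of such algorithms by Huang, Sellke, and Sun \cite{HSS} and obtain two results. \textbf{\emph{(i)}} For any nontrivial interval constraint, including the asymmetric and symmetric binary perceptrons, every critical density on every lifting level is strictly above the threshold up to which Lipschitz algorithms achieve vanishing average violation. The infimum of these densities over the first $r$ levels is within $O(\log r/r)$ of that threshold. \textbf{\emph{(ii)}} For any concave, non-affine activation of at most quadratic growth, the best Lipschitz value is the infimum of the stationary values of the same functional. Together with computer-assisted bounds of Zhang and Sun \cite{ZS}, (i) shows that at zero margin the hierarchy converges to $0.7624\ldots$, below the range $0.775$--$0.776$ extrapolated from its first five levels.

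\vspace*{0.25in} \noindent {\bf Index Terms: Binary perceptrons; Fully lifted random duality theory; Algorithmic threshold; Lipschitz algorithms}.

\section{Introduction}

Perceptrons are the smallest neural networks for which one can ask both how much data can be stored and how much can be learned efficiently. With spherical weights and a nonnegative margin, convexity gives the two questions one answer, known since \cite{Cover,Gardner}. With binary weights the answers appear to differ. This has made the binary perceptron (BP) a standard test case for theories of statistical-computational gaps.

\subsection{Analytical background}

For the asymmetric BP (ABP) at zero margin, Krauth and M\'ezard \cite{KM} predicted the storage capacity $\alpha_c\approx 0.8331$; see \cite{DS,Huang} for rigorous work. The capacity of the symmetric BP (SBP) is given by a first moment computation \cite{APZ,PX,ALS}. In fl RDT \cite{Stfl}, both values appear on the second lifting level. A level is described by two overlap sequences, $\p$ and $\q$, and a sequence of exponents $\cc$, which the usual interpretation requires to be monotone.

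\subsection{Algorithmic question}

Stojnic \cite{StABP} observed that new solutions appear once $\cc$ is left unordered. For the zero margin ABP he reported the densities $0.7843$, $0.7777$, and $0.7764$ on levels three to five. He proposed that the limit is the algorithmic threshold, estimated it at $0.775$--$0.776$, and suggested that a general principle is responsible. The proposal was extended to the SBP in \cite{StSBP,StOGP}. The evidence in these papers is numerical, and it leaves open why an unordered solution should restrict any algorithm.

\subsection{Relevant prior work}

Hardness of BPs has been studied through local entropy \cite{Bald} and the overlap gap property \cite{GKPX}. For mixed $p$-spin models, a Parisi formula with a non-monotone order parameter gives the value of message passing \cite{AMS}, and for even models it bounds all Lipschitz algorithms \cite{HS}. Montanari and Zhou \cite{MZ} derived a formula of this type for message passing with spherical weights. Huang, Sellke, and Sun \cite{HSS} described what Lipschitz algorithms achieve on a BP by a nonconvex stochastic control problem, which we take as given.

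The closest work is that of Zhang and Sun \cite{ZS} on the zero margin ABP. They express its threshold through remaining-variance inequalities, and show by bridge averaging and quantile coupling that an optimizer switches regime once. They also approximate the threshold by a convex game on $L$ time intervals with error $O(\log L/L)$, bound it using a nonnegative martingale, separate it from the Krauth--M\'ezard value, and enclose it numerically. Section \ref{sec:grid} uses devices of the same kind for general concave activations, and we do not claim those devices as new. The martingale formulas of Section \ref{sec:mart} are variants of known representations of the Parisi equation \cite{AC,AMS,Mourrat}.

\subsection{Our contributions}

We prove Stojnic's proposal for the Lipschitz class, with $\cc$ optimized. Theorem \ref{thm:hard} covers the ABP at every margin and the SBP at every positive margin. Theorem \ref{thm:soft} gives the general principle for concave, non-affine activations of at most quadratic growth. To our knowledge, the identification with the lifting levels is new even at zero margin.

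The proof has two parts. First, if the spins may run ahead of the clock that drives the constraints, the control problem becomes convex. Its dual variables are a martingale and a nonnegative Lagrange multiplier. This multiplier is the $\cc$ sequence, which explains why no ordering is imposed on it. Second, for each fixed $\cc$, minimizing the dual yields an exact solution of the $(\p,\q)$ equations of fl RDT on a finite level. We make no claim about all polynomial time algorithms.

\section{Mathematical BP preliminaries}

Let $G\in\mR^{m\times n}$ have independent standard normal entries, let $m/n\to\alpha$, and let $\mB^n=\{\pm1/\sqrt n\}^n$. Throughout, $K\neq\mR$ is a closed interval with nonempty interior. We consider the two problems
\[
\mbox{find } \x\in\mB^n \mbox{ with } G\x\in K^m,
\qquad\qquad
\max_{\x\in\mB^n}\frac1m\sum_{i=1}^m u((G\x)_i).
\]
The ABP has $K=[\kappa,\infty)$ and the SBP has $K=[-\kappa,\kappa]$. We call $u$ \emph{soft} if it is finite, concave, not affine, and $|u(x)|\le C(1+x^2)$. We call it \emph{hard} if it equals $0$ on $K$ and $-\infty$ elsewhere. Below, $Z$ is a standard normal, $\|\cdot\|$ is the $L^2$ norm of a random variable, and $C$ is a constant that may change from line to line.

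\subsection{Lipschitz threshold}

An algorithm is \emph{Lipschitz} if $\sqrt n\,\x$ is a function of $G$ and of auxiliary Gaussians with a Lipschitz constant independent of $n$. Its output need only lie near $\mB^n$, and the constant may grow as the tolerance shrinks.

Let $B,W$ be Brownian motions and $U,U'$ uniform variables, all independent. A \emph{control} consists of a nondecreasing absolutely continuous $\rho:[0,1]\to[0,1]$ with $\rho(1)=1$, processes $b$ and $\sigma\ge0$ progressive for $(U,B)$, and a process $w$ progressive for $(U',W)$. With
\[
X_t=\int_0^t\sqrt{\rho'}\,b\,ds+\int_0^t\sqrt{(s\rho)'}\,\sigma\,dB,\qquad Y_t=\int_0^tw\,dW,
\]
one requires
\begin{equation}\label{eq:budget}
|Y_1|=1,\qquad \mE w_t^2=1,\qquad
\mE\Big[b_t^2+\frac{(t\rho)'}{\rho}(\sigma_t-1)^2\Big]\le\frac{(\mE w_t)^2}{\alpha}\quad(0\le t\le1).
\end{equation}

\begin{theorem}[{\cite[Theorems 1.5 and 1.13]{HSS}}]\label{thm:HSS}
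A law on $\mR$ can be approximated by the empirical law of the entries of $G\x$, for the output $\x$ of a Lipschitz algorithm, if and only if it lies in the 2-Wasserstein closure of the set of laws of $X_1$.
\end{theorem}

The best Lipschitz value for a soft $u$, and the Lipschitz threshold for $K$, are therefore
\begin{equation}\label{eq:ALG}
\ALG(\alpha,u)\triangleq\sup_{\rm controls}\mE u(X_1),\qquad
\aL(K)\triangleq\sup\{\alpha:\ \ALG(\alpha,-\dist(\cdot,K))=0\}.
\end{equation}
Our proofs use only the definitions (\ref{eq:budget}) and (\ref{eq:ALG}). Theorem \ref{thm:HSS} supplies their algorithmic meaning.

\subsection{Parametric fl RDT functional}

A point of level $r\ge2$ consists of
\[
1=\p_1>\p_2>\dots>\p_r\ge0,\qquad \infty=\q_1>\q_2>\dots>\q_r\ge0,\qquad \cc_2,\dots,\cc_r>0=\cc_{r+1}.
\]
Consecutive $\cc_k$ are distinct (equal ones can be merged), but \emph{they may come in any order}. Set $\sT_{c,v}f(x)=\frac1c\log\mE e^{cf(x+\sqrt vZ)}$ and $\sT_{0,v}f(x)=\mE f(x+\sqrt vZ)$. Define
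\begin{align}
\varphi^{(row)}&=\big(\sT_{0,\p_r}\sT_{\cc_r,\p_{r-1}-\p_r}\cdots\sT_{\cc_2,1-\p_2}\,u\big)(0),\nonumber\\
\varphi^{(bin)}&=\big(\sT_{0,\q_r}\sT_{\cc_r,\q_{r-1}-\q_r}\cdots\sT_{\cc_3,\q_2-\q_3}\,\tfrac1{\cc_2}\log2\cosh(\cc_2\,\cdot)\big)(0),\nonumber\\
S_\alpha(\p,\q,\cc)&=\varphi^{(bin)}+\alpha\varphi^{(row)}-\frac12\cc_2(1-\p_2)\q_2-\frac12\sum_{k=3}^r\cc_k(\p_{k-1}\q_{k-1}-\p_k\q_k).\label{eq:S}
\end{align}
For hard $u$, replacing $(\q,\cc)$ by $(\lambda^2\q,\cc/\lambda)$ multiplies $S_\alpha$ by $\lambda$, so one may take $\cc_2=1$. For the ABP, $-S_\alpha$ is then the functional $\bar\psi^{(r,s)}_{rd}$ of \cite{StABP}, with its first summand written as on levels two and three there.

A point is \emph{stationary} if $\partial_\p S_\alpha=\partial_\q S_\alpha=0$, with one-sided derivatives at zero. For hard $u$, a density $\alpha$ is \emph{critical on level $r$} if some stationary point of level $r$ has $S_\alpha=0$. We set
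\begin{equation}\label{eq:ar}
\alpha^{(r)}(K)\triangleq\inf\{\alpha:\ \alpha\mbox{ is critical on one of the levels }2,\dots,r\}.
\end{equation}
Thus $\cc$ is optimized, in line with the observation in \cite{StABP} that $\bar\psi^{(r,s)}_{rd}$ is maximized over $\cc$. The first level value is $\alpha^{(1)}=2/(\pi d_K^2)$, where $d_K=\|\dist(Z,K)\|$.

\subsection{Technical preliminaries -- martingale forms of the two recursions}\label{sec:mart}

A \emph{weight} is a nonnegative step function $\gamma$ on $[0,1)$ or $[0,\infty)$ with finitely many steps, the last of them positive. We write $\mu(s)=\int_0^s\gamma$. A function $f(t,x)$ \emph{follows} $\gamma$ if $f(t,\cdot)=\sT_{c,t'-t}f(t',\cdot)$ whenever $\gamma=c$ on $[t,t')$. It then solves $\partial_tf+\frac12(f''+\gamma f'^2)=0$. The weight $\gamma_\p$ equals $\cc_k$ on $[\p_k,\p_{k-1})$ and vanishes below $\p_r$, and $\gamma_\q$ is defined in the same way.

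Let $\gamma$ be a weight on $[0,\infty)$ with last value $c$. Let $\Psi$ follow $\gamma$ and equal $\frac1c\log2\cosh(cx)-\frac12\mu(s)$ on the last step. Put $\Pi(\gamma)=\Psi(0,0)$, so that $\varphi^{(bin)}=\Pi(\gamma_\q)+\frac12\mu(\q_2)$. Also put
\[
d\xi_s=\gamma(s)\Psi'(s,\xi_s)ds+dW_s,\quad \xi_0=0,\qquad Y^\gamma_s=\Psi'(s,\xi_s),\qquad \Gamma_\gamma(s)=\|Y^\gamma_s\|^2 .
\]

\begin{lemma}\label{lem:spin}
We have
\begin{equation}\label{eq:Pi}
\Pi(\gamma)=\sup\Big\{\mE[Y_TW_T]-\frac12\int_0^T\gamma(s)(1-\|Y_s\|^2)ds\Big\},
\end{equation}
where $T\ge0$, $Y$ is a $[-1,1]$-valued martingale, and $W$ is a Brownian motion in the same filtration. The supremum is approached by $Y^\gamma$ as $T\to\infty$. Moreover, $\Gamma_\gamma$ is continuous, $\Gamma_\gamma(0)=0$, $0<\Gamma_\gamma<1$ on $(0,\infty)$, and $1-\Gamma_\gamma$ decays exponentially.
\end{lemma}

\begin{proof}
We may assume that $T$ lies in the last step, since $Y$ can be continued by a random sign of conditional mean $Y_T$. Let $\xi=W+\int\gamma Y$. It\^o's formula gives
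\[
\mE\Psi(T,\xi_T)=\Pi(\gamma)+\int_0^T\gamma\,\mE\big[Y\Psi'-\tfrac12\Psi'^2\big]\le\Pi(\gamma)+\frac12\int_0^T\gamma\|Y\|^2 .
\]
Also $\Psi(T,x)\ge Y_Tx-\frac12\mu(T)$ and $\mE[Y_T\xi_T]=\mE[Y_TW_T]+\int_0^T\gamma\|Y\|^2$. So $\Pi(\gamma)$ is at least the supremum.

The process $Y^\gamma$ is a martingale, and for it the first inequality is an equality. The second loses at most $C\,\mE\,{\rm sech}(c\xi_T)$, which decays like $e^{-c^2T/2}$ by It\^o's formula. The same expectation bounds $1-\Gamma_\gamma(T)$. The other claims hold because $\Psi(s,\cdot)$ is even and strictly convex, $|\Psi'|<1$, and $\xi_s$ has a density for $s>0$.
\end{proof}

A constant weight $c$ has $\Pi=(\log2)/c$. We record two consequences of (\ref{eq:Pi}):
\begin{equation}\label{eq:Piprop}
\Pi(\gamma)\ge\sqrt{2T/\pi}-\tfrac12\mu(T)\quad(T\ge0),\qquad\qquad
\mu\le\tilde\mu+a\ \Longrightarrow\ \Pi(\tilde\gamma)\le\Pi(\gamma)+a/2 .
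\end{equation}
For the first, take $Y_T={\rm sign}(W_T)$; in particular $\Pi>0$. The second holds because $1-\|Y_s\|^2$ is nonincreasing with values in $[0,1]$.

We turn to the rows. Let $\cF_t$ be the filtration of $B$, and identify $F\in L^2\triangleq L^2(\cF_1)$ with its martingale $F_t=\mE[F|\cF_t]$. Let $\cM\supset L^2$ be the Hilbert space of martingales on $[0,1)$ with $\int_0^1\|F_t\|^2dt<\infty$. Write $|F|_\gamma^2=\int_0^1\gamma(t)\|F_t\|^2dt$. For $F\in L^2$ set
\[
\ell(F)=\mE[FB_1+h(F)],\qquad h(y)=\sup_x\{u(x)-xy\}.
\]
Let $\bar\ell$ be the lower semicontinuous envelope on $\cM$ of this convex function, extended by $+\infty$ outside $L^2$. For every adapted square integrable $v$,
\begin{equation}\label{eq:fenchel}
\bar\ell(F)\ge\mE u\Big(B_1+\int_0^1v_tdt\Big)-\int_0^1\mE[F_tv_t]dt ,
\end{equation}
because this holds for $\ell$ and the right side is continuous in $F$. Given a weight $\gamma$ on $[0,1)$, let $\Phi$ follow $\gamma$ with $\Phi(1,\cdot)=u$. Put
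\[
d\chi_t=\gamma(t)\Phi'(t,\chi_t)dt+dB_t,\quad\chi_0=0,\qquad F^\gamma_t=\Phi'(t,\chi_t).
\]

\begin{lemma}\label{lem:row}
Let $u$ be soft or hard. Then $F^\gamma\in\cM$, the norm $\|F_t^\gamma\|$ is strictly increasing in $t$, and
\[
\bar\ell(F)+\tfrac12|F|_\gamma^2\ \ge\ \Phi(0,0)+\tfrac12|F-F^\gamma|_\gamma^2\qquad(F\in\cM),
\]
with equality at $F=F^\gamma$. In particular, $F^\gamma$ is the only minimizer of the left side.
\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem, $\Phi(t,\cdot)$ is concave. On the last step, of value $c$, we have $\Phi''\ge-1/(c(1-t))$, and the operators $\sT$ preserve lower bounds on second derivatives. So $\Phi''$ is bounded away from $t=1$, and $\chi$ is a strong solution on $[0,1)$. It\^o's formula gives $dF^\gamma=\Phi''dB$ and
\begin{equation}\label{eq:ito}
\Phi(0,0)=\mE\Phi(t,\chi_t)-\frac12\int_0^t\gamma\|F^\gamma_s\|^2ds,\qquad
\ell(F^\gamma_t)=\mE[F^\gamma_t\chi_t+h(F^\gamma_t)]-\int_0^t\gamma\|F^\gamma_s\|^2ds .
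\end{equation}
Gaussian convolution is injective, so $\Phi(t,\cdot)$ is not affine. Since $\chi_t$ has full support for $t>0$, the norm $\|F_t^\gamma\|$ is strictly increasing. We claim that, as $t\to1$,
\begin{equation}\label{eq:claim}
\chi_t\to\chi_1,\qquad\mE\Phi(t,\chi_t)\to\mE u(\chi_1),\qquad\limsup\mE[F^\gamma_t\chi_t+h(F^\gamma_t)]\le\mE u(\chi_1).
\end{equation}

If $u$ is soft, then $|\Phi|\le C(1+x^2)$ up to $t=1$, and concavity gives $|\Phi'|\le C(1+|x|)$. So $F_t^\gamma$ converges in $L^2$ to a supergradient of $u$ at $\chi_1$. Dominated convergence and Jensen's inequality for $h$ give (\ref{eq:claim}).

If $u$ is hard, then on the last step $\chi$ is a Brownian motion conditioned to end in $K$. So $\chi_1$ is interior to $K$ and $F_t^\gamma\to0$, almost surely. The second limit holds because $\mE[P_t\log P_t]\uparrow0$ for the martingale $P_t=\mP(B_1\in K|B_t)$, from any starting point. Finally, $\Phi\le0$ everywhere and $\Phi\ge-C$ on $K$, so concavity gives $F_t^\gamma\chi_t+h(F_t^\gamma)=\sup_{x\in K}F_t^\gamma(\chi_t-x)\le C$. This quantity tends to zero almost surely, and Fatou's lemma completes (\ref{eq:claim}).

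By (\ref{eq:ito}) and (\ref{eq:claim}), $F^\gamma\in\cM$, $\Phi(0,0)=\mE u(\chi_1)-\frac12|F^\gamma|^2_\gamma$, and $\bar\ell(F^\gamma)\le\mE u(\chi_1)-|F^\gamma|^2_\gamma$. Taking $v=\gamma F^\gamma$ in (\ref{eq:fenchel}) finishes the proof.
\end{proof}

The Gaussian integrals in (\ref{eq:S}) are continuously differentiable in the parameters. By the two lemmas they can be differentiated with the optimizing martingales held fixed. Moving $\p_k$ or $\q_k$ upward replaces the value $\cc_k$ by $\cc_{k+1}$ near that point, so
\begin{equation}\label{eq:stat}
\partial_{\p_k}S_\alpha=\frac{\cc_k-\cc_{k+1}}2\Big(\q_k-\alpha\|F^{\gamma_\p}_{\p_k}\|^2\Big),\qquad
\partial_{\q_k}S_\alpha=\frac{\cc_k-\cc_{k+1}}2\Big(\p_k-\Gamma_{\gamma_\q}(\q_k)\Big).
\end{equation}

For $F\in\cM$ write $Q(t)=\alpha\|F_t\|^2$, and let $\tau(s)$ be the length of $\{t:Q(t)\le s\}$. For a weight $\gamma$ on $[0,\infty)$, define the \emph{dual functional}
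\begin{equation}\label{eq:D}
\cD_\alpha(F,\gamma)\triangleq\Pi(\gamma)+\frac12\int_0^1\mu(Q(t))dt+\alpha\bar\ell(F).
\end{equation}
The middle term equals $\frac12\int_0^\infty\gamma(1-\tau)$ and is continuous on $\cM$. So the infimum over $F$ is unchanged if we restrict to $F\in L^2$ and replace $\bar\ell$ by $\ell$.

Suppose that $Q(\p_k)=\q_k$ for $2\le k\le r$. Then $\mu(Q(t))-\cc_kQ(t)=\mu(\q_k)-\cc_k\q_k$ on $[\p_k,\p_{k-1})$, where $\mu$ is the primitive of $\gamma_\q$. Summation by parts gives
\begin{equation}\label{eq:identity}
\cD_\alpha(F,\gamma_\q)=S_\alpha(\p,\q,\cc)+\alpha\Big(\bar\ell(F)+\tfrac12|F|^2_{\gamma_\p}-\varphi^{(row)}\Big).
\end{equation}
Combining this with (\ref{eq:stat}) and Lemma \ref{lem:row}, we obtain
\begin{equation}\label{eq:plug}
\partial_\p S_\alpha=0\quad\Longrightarrow\quad S_\alpha(\p,\q,\cc)=\cD_\alpha(F^{\gamma_\p},\gamma_\q).
\end{equation}

\section{Lipschitz algorithms -- parametric fl RDT connection}

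Our two main results are the following.

\begin{theorem}\label{thm:soft}
Let $u$ be soft and $\alpha>0$. Then
\[
\alpha\,\ALG(\alpha,u)=\inf\{S_\alpha(\p,\q,\cc):\ (\p,\q,\cc)\mbox{ is a stationary point of any level}\}.
\]
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $K\ne\mR$ be a closed interval with nonempty interior.
\begin{enumerate}
\item[(i)] The set in (\ref{eq:ar}) is nonempty for every $r\ge2$, and for a constant $C_K$,
\[
0<\aL(K)\le\alpha^{(r)}(K)\le\aL(K)+C_K\frac{\log r}{r}.
\]
\item[(ii)] If $\alpha$ is critical on level $r$, then $\alpha>\alpha^{(r+1)}(K)$. In particular, $\alpha>\aL(K)$.
\end{enumerate}
\end{theorem}

\subsection{Convex form of the control problem}\label{sec:grid}

In this section $u$ is soft. Fix an integer $L$ and put $t_k=k/L$. For $N\in L^2$ let $\Delta_0N=\mE N$ and $\Delta_kN=N_{t_k}-N_{t_{k-1}}$.

A \emph{chain} consists of a filtration $\cG_0\subset\dots\subset\cG_L$, a $\cG_L$-measurable fair sign $Y_L$, and standard normals $Z_0,\dots,Z_L$. Each $Z_k$ is $\cG_k$-measurable and independent of $\cG_{k-1}$, where $\cG_{-1}$ is trivial. Put $Y_k=\mE[Y_L|\cG_k]$, $A_k=\mE[Y_LZ_k]$, and $\Gamma_k=\|Y_k\|^2$. Consider
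\begin{equation}\label{eq:V}
V_L=\sup\Big\{\mE u(B_1+N):\quad\sqrt\alpha\,\|\Delta_kN\|\le A_k,\quad\Gamma_k\ge t_k\quad(0\le k\le L)\Big\},
\end{equation}
over all $N$ and all chains. Chains can be mixed by a coin placed in $\cG_0$, so the vectors $(A,\Gamma)$ form a convex set. Thus (\ref{eq:V}) is a convex problem. Since $\sum A_k^2\le1$, feasible $N$ satisfy $\alpha\|N\|^2\le1$. Whenever we normalize a Gaussian increment of variance zero below, we use a fresh independent normal instead.

\begin{lemma}\label{lem:upper}
$\ALG(\alpha,u)\le V_L$.
\end{lemma}

\begin{proof}
Fix a control. Put $a(t)=\mE w_t$ and $J(t)=\int_t^1a^2$. Write $\int_0^t\sqrt{(s\rho)'}dB=\hat B_{t\rho(t)}$ for a Brownian motion $\hat B$, and let $M_t=X_t-\hat B_{t\rho(t)}$. For $s\ge t$ and $\epsilon>0$, It\^o's formula and $2xy-y^2\le x^2$ give
\[
\frac{d}{ds}\frac{\|M_s-M_t\|^2}{\rho(s)+\epsilon}\le\mE b_s^2+\frac{(s\rho)'}{\rho+\epsilon}\mE(\sigma_s-1)^2\le\frac{a(s)^2}\alpha .
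\]
Hence $\alpha\|M_1-M_t\|^2\le J(t)$. We use $\hat B$ as the Brownian motion in (\ref{eq:V}) and set $N=\mE[M_1|\hat B]$. By Jensen's inequality, $\mE u(\hat B_1+N)\ge\mE u(X_1)$. The variable $\mE[M_t|\hat B]$ depends only on $\hat B$ up to time $t\rho(t)\le t$. Therefore $\alpha\|N-N_t\|^2\le J(t)$, and also $\alpha\|N\|^2\le J(0)$.

Let $s_{-1}=0$, and let $s_k$ be the largest solution of $J(s_k)=\alpha\|N-N_{t_k}\|^2$. These times are nondecreasing and $s_k\ge t_k$. Sample $Y$ and its filtration at the times $s_k$, and let $Z_k$ be the normalization of $\int_{s_{k-1}}^{s_k}a\,dW$. This chain has $\Gamma_k=s_k$ and $A_k=(J(s_{k-1})-J(s_k))^{1/2}\ge\sqrt\alpha\|\Delta_kN\|$.
\end{proof}

\begin{lemma}\label{lem:lower}
$\ALG(\alpha,u)\ge V_L-CL^{-1/4}$, where $C$ depends only on $\alpha$ and $u$.
\end{lemma}

\begin{proof}
\emph{Step 1: merging.} Take a feasible pair and indices $-1\le i<j\le L$, with $t_{-1}=0$. Let $N'$ be the conditional expectation of $N$ given the path of $B$ outside $(t_i,t_j)$. By Jensen's inequality the objective does not decrease. This projection commutes with conditioning on $\cF_t$ for $t\notin(t_i,t_j)$. So it increases neither $\|\Delta_kN\|$ for $k\notin(i,j]$ nor $\sum_{i<k\le j}\|\Delta_kN\|^2$. Put
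\[
s_k=\sum_{i<l\le k}\|\Delta_lN'\|^2\Big/\sum_{i<l\le j}\|\Delta_lN'\|^2,\qquad A=\Big(\sum_{i<k\le j}A_k^2\Big)^{1/2}.
\]
If the denominator vanishes, take $s_k=0$ for $k<j$ and $s_j=1$.

Using an independent bridge, build a Brownian motion $W$ on $[0,1]$ whose endpoint is the normalization of $\sum_{i<k\le j}A_kZ_k$. For $i<k<j$ replace $\cG_k$ by $\cG_i\vee\sigma(W_s:s\le s_k)$, and for $k\ge j$ adjoin the bridge to $\cG_k$. For $i<k\le j$ replace $Z_k$ by the normalization of $W_{s_k}-W_{s_{k-1}}$. The new chain has
\[
A_k'=A\sqrt{s_k-s_{k-1}}\ge\sqrt\alpha\|\Delta_kN'\|\quad(i<k\le j),\qquad\Gamma'_k=\Gamma^*(s_k)\quad(i<k<j),
\]
where $\Gamma^*(s)=\|\mE[Y_L|\cG_i,W_s]\|^2$. The other $A_k$ and $\Gamma_k$ are unchanged. By Hermite expansion, $\Gamma^*$ on $[0,1]$ and $H(t)=\|N'_t\|^2$ on $[t_i,t_j]$ are power series with nonnegative coefficients, in $s$ and in $t-t_i$ respectively. Both are thus nondecreasing and convex. Also $\Gamma^*(1)\le\Gamma_j$, while $\Gamma^*(0)=\Gamma_i$, with $\Gamma_{-1}=0$.

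\emph{Step 2: tight indices.} Fix $v<V_L$. Call $k$ \emph{tight} if $\Gamma_k=t_k$; the index $L$ always is. Among feasible pairs with objective at least $v$, choose one with the most tight indices. Merge between two consecutive tight indices, or between $-1$ and the first one. Then $\Gamma_k'>t_k$ for all $i<k<j$. Otherwise the segment from the old pair to the merged pair would contain a feasible pair with an additional tight index.

If $i\ge0$, convexity gives $s_k\le(t_k-t_i)/(t_j-t_i)$ and then $\Gamma'_k\le t_k$. So no index lies between two consecutive tight ones. Hence, if $j$ is the first tight index, all $k\ge j$ are tight.

\emph{Step 3: the initial interval.} If $j=0$, then $Y_0=0$ and $\mE N=0$. We put $t_*=0$ and go to Step 4. Otherwise we adopt the pair merged between $-1$ and $j$, and rename $N'$ as $N$. Since $\Gamma^*(s_0)>0$, we have $H(0)>0$, and so $(\Gamma^*)'\ge A^2>0$.

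Let $g=H/H(t_j)$. The convex function $\Gamma^*(g(t))-t$ is positive at $t_{j-1}$ and nonpositive at $t_j$. Its first zero $t_*$ therefore lies in $(t_{j-1},t_j]$. Put $s_*=g(t_*)$. Then $g(\Gamma^*(s))>s$ for $s<s_*$, so the equation
\[
\rho\,g(\rho\,\Gamma^*(s))=s
\]
has a unique solution $\rho\in[0,1]$ for each $s\in[0,s_*]$. This solution is continuous, is smooth on $(0,s_*)$, and equals $1$ only at $s_*$. It is also increasing. Indeed, for the $\rho$ belonging to $s<s_*$, the convex function $s'\mapsto\rho g(\rho\Gamma^*(s'))-s'$ vanishes at $s$ and is negative at $s_*$, hence on all of $(s,s_*]$.

Regard $s$ and $\rho$ as functions of $t=\Gamma^*(s)\in[0,t_*]$. In this clock the martingale $\mE[Y_L|W_s]$ has $\mE w_t^2=1$ and $(\mE w_t)^2=A^2s'(t)$. Evaluate $N$ on the Brownian motion $\hat B$ defined as in Lemma \ref{lem:upper}, and write $dN=\phi\,d\hat B$. Take $X_t=\hat B_{t\rho}+\rho N_{t\rho}$, that is, $b=\sqrt{\rho'}N_{t\rho}$ and $\sigma=1+\rho\phi_{t\rho}$. The left side of the budget in (\ref{eq:budget}) is
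\[
\rho'H(t\rho)+\rho(t\rho)'H'(t\rho)=(\rho H(t\rho))'=H(t_j)s'(t)\le A^2s'(t)/\alpha ,
\]
as required. At time $t_*$ we have $\rho=1$ and $X_{t_*}=\hat B_{t_*}+N_{t_*}$.

\emph{Step 4: the remaining interval.} From now on $\rho=1$ and $b=0$, and $\phi$ is still the integrand of $N$. Split $[t_*,1]$ into blocks at the grid points. On each block $I$ the chain makes a step whose second moments at the two ends equal the endpoints of $I$. Its covariance $A_I$ with a normal independent of the past satisfies $A_I^2\ge\alpha\int_I\|\phi_t\|^2dt$. On $[t_*,t_j]$ this holds with $A_I=A\sqrt{1-s_*}$.

Let $e\ge0$ be a unit vector of $L^2(I)$ proportional to $\|\phi_t\|$, or arbitrary if that function vanishes. Generate the step by applying the conditional quantile map, given the previous value, to $\int_Ie\,dW$. This keeps the law of the step and does not decrease $A_I$. The resulting Brownian martingale $dY=w\,dW$ has
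\[
\mE w_t\ge A_Ie(t)\ge\sqrt\alpha\|\phi_t\|,\qquad\big|\,\|Y_t\|^2-t\,\big|\le1/L .
\]

It remains to make $\mE w_t^2$ nearly constant. Let $\eta=L^{-1/2}$. For $\zeta\in[0,\eta]$ let $w^\zeta,\phi^\zeta$ be the same processes resumed after a pause of length $\zeta$ at $t_*$, ignoring the Brownian increments during the pause. Set $\bar w=w^{\eta U'}$ and $\bar\phi=\eta^{-1}\int_0^\eta\phi^\zeta d\zeta$. Minkowski's inequality gives $\mE\bar w_t\ge\sqrt\alpha\|\bar\phi_t\|$. The function $\omega(t)=\mE\bar w_t^2$ is the average of $\mE w^2$ over $[t-\eta,t]$. So it is within $2\eta$ of the same average $\omega_0(t)$ of $1_{[t_*,1]}$.

Continue the row by $dX=(\sqrt\omega+\bar\phi)dB$ up to time $1+\eta$. In the clock $t_*+\int\omega$ this satisfies (\ref{eq:budget}), with $\sigma=1+\bar\phi/\sqrt\omega$ and $w=\bar w/\sqrt\omega$. Nothing moves where $\omega=0$, and the Brownian increments there can be encoded in $U$ and $U'$. The endpoint differs by $\int(\sqrt\omega-\omega_0)dB$ from an average over $\zeta$ of copies of $B_1+N$. This difference has norm $O(\sqrt\eta)$. By Jensen's inequality and the growth bound on $u$, the objective is at least $v-C\sqrt\eta$.

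\emph{Step 5: the sign of $\sigma$.} Approximate ${\rm sign}(\sigma)$ in measure by a simple predictable process $\varsigma$ with values $\pm1$. The Brownian motion $\int\varsigma\,dB$ generates, with $U$, the same filtration. Use it with $|\sigma|$ in place of $\sigma$. The budget still holds, and $X_1$ changes arbitrarily little in $L^2$. On a null set of exceptional times take $b=0$ and $\sigma=w=1$. Finally let $v\uparrow V_L$.
\end{proof}

We will use Fan's minimax theorem \cite{Fan} twice. It allows one to exchange a minimum over a compact convex set with a supremum over a convex set, for a real function that is continuous and affine in the first variable and concave in the second.

\begin{lemma}\label{lem:dual}
$\alpha\,\ALG(\alpha,u)=\inf_{F,\gamma}\cD_\alpha(F,\gamma)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:upper} and \ref{lem:lower}, $V_L\to\ALG(\alpha,u)$.

\emph{Upper bound.} Fix $F\in L^2$, a weight $\gamma$, and a feasible pair in (\ref{eq:V}). With $\theta_k=\sqrt\alpha\|\Delta_kF\|$,
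\[
\alpha\mE u(B_1+N)\le\alpha\ell(F)+\alpha\mE[FN]\le\alpha\ell(F)+\sum_k\theta_kA_k .
\]
Put $Q_{-1}=0$ and $Q_k=Q(t_k)$. Using independent bridges, build a Brownian motion $W$ with increment $\theta_kZ_k$ on $[Q_{k-1},Q_k]$, and reveal $\cG_k$ at time $Q_k$. The martingale of $Y_L$ then has second moment at least $\tau(s)-1/L$ at time $s$. Formula (\ref{eq:Pi}) with $T=Q(1)$ gives
\[
\sum_k\theta_kA_k\le\Pi(\gamma)+\frac12\int_0^\infty\gamma(1-\tau)+\frac{\mu(Q(1))}{2L}.
\]
Letting $L\to\infty$ proves $\alpha\,\ALG\le\inf\cD_\alpha$.

\emph{Lower bound.} Mix a chain whose sign is known in $\cG_0$ and independent of the $Z_k$ with a small amount of the chain $Y_L={\rm sign}(\sum Z_k)$. With $N=0$, all constraints of (\ref{eq:V}) are then strict, apart from the automatic one $\Gamma_L=1$. By Slater's condition there are $\theta_k,\nu_k\ge0$ with
\[
\alpha V_L=\sup_N\Big\{\alpha\mE u(B_1+N)-\sqrt\alpha\sum_k\theta_k\|\Delta_kN\|\Big\}+\Lambda,\qquad
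\Lambda=\sup_{\rm chains}\Big\{\sum_k\theta_kA_k+\frac12\sum_{k<L}\nu_k(\Gamma_k-t_k)\Big\}.
\]
The penalty on $N$ is the maximum of $\alpha\mE[FN]$ over the weakly compact set $\{F:\sqrt\alpha\|\Delta_kF\|\le\theta_k\mbox{ for all }k\}$. By the minimax theorem, the first supremum equals $\alpha\ell(F)$ for some $F$ in this set. Since $\Lambda$ is convex and even in each $\theta_k$, we may lower $\theta_k$ to $\sqrt\alpha\|\Delta_kF\|$ and retain $\alpha\ell(F)+\Lambda\le\alpha V_L$.

For $\eta>0$ put $s_k=Q(t_k)+(k+1)\eta$. Let $\gamma$ equal $\nu_k/\eta$ on $[s_k-\eta,s_k)$ for $k<L$, equal $1/\eta$ on $[s_L,\infty)$, and vanish elsewhere. By Lemma \ref{lem:spin},
\[
\Pi(\gamma)+\frac12\int_0^\infty\gamma(1-\tau)=\lim_{T\to\infty}\Big\{\mE[Y^\gamma_TW_T]+\frac12\int_0^T\gamma(\Gamma_\gamma-\tau)\Big\}.
\]
Beyond $s_L$ we have $\tau=1$, so that part contributes at most $\eta\log2$, by (\ref{eq:Pi}) for a constant weight. Sampling $(Y^\gamma,W)$ at the times $s_k$ and rounding the last value to a random sign gives a chain. On $[s_k-\eta,s_k)$ we have $\Gamma_\gamma\le\Gamma_k$ and $\tau\ge t_k$. So the part before $s_L$ contributes at most
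\[
\sum_k\sqrt{\theta_k^2+\eta}\,A_k+\frac12\sum_{k<L}\nu_k(\Gamma_k-t_k)\le\Lambda+(L+1)\sqrt\eta .
\]
Letting $\eta\to0$ gives $\inf\cD_\alpha\le\alpha V_L$ for every $L$.
\end{proof}

\subsection{General $r$--th level of lifting}

By (\ref{eq:plug}), every stationary value is a value of $\cD_\alpha$. The next lemma goes in the opposite direction, without increasing the number of levels.

\begin{lemma}\label{lem:exist}
Fix positive $\cc_2,\dots,\cc_r$ and $\alpha>0$. Let $u$ be soft, or let $u$ be hard and $\alpha<\alpha^{(1)}$. Let $d_\cc(\alpha)$ be the infimum of $\cD_\alpha(F,\gamma_\q)$ over $F\in\cM$ and $\infty\ge\q_2\ge\dots\ge\q_r\ge0$ with $\q_r<\infty$. Then $d_\cc(\alpha)$ is finite, and it is the value of $S_\alpha$ at a stationary point of level at most $r$.
\end{lemma}

\begin{proof}
\emph{Step 1: a minimizer exists.} Let $c=\min_{2\le k\le r}\cc_k$. Then $\mu(s)\ge c(s-\q_r)_+$, and $\Pi(\gamma_\q)\ge\sqrt{2\q_r/\pi}$ by (\ref{eq:Piprop}). For soft $u$ we have $\bar\ell\ge\mE u(B_1)$, so $\q_r$ is bounded along a minimizing sequence. For hard $u$, Lemma \ref{lem:row} with the weight $c1_{[p,1)}$ gives
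\[
\cD_\alpha\ge\sqrt{2\q_r/\pi}+\frac\alpha c\,\mE\log\mP(B_1\in K|B_p)-\frac c2(1-p)\q_r .
\]
The expectation is at least $-(d_K^2+o(1))/(2(1-p))$ as $p\to1$. With $1-p=\sqrt\alpha\,d_K/(c\sqrt{\q_r})$ we get $\cD_\alpha\ge(\sqrt{2/\pi}-\sqrt\alpha\,d_K-o(1))\sqrt{\q_r}$. Since $\alpha<\alpha^{(1)}$, $\q_r$ is again bounded.

In both cases $\bar\ell$ has a continuous affine minorant, so $F$ is bounded in $\cM$ as well. Pass to a subsequence along which $F$ converges weakly and each $\q_k$ converges in $[0,\infty]$. All three terms of (\ref{eq:D}) are lower semicontinuous. For $\Pi$ this follows from (\ref{eq:Pi}), and for $\bar\ell$ from convexity. For the middle term use Fatou's lemma, monotonicity of $\mu$, and boundedness of the linear maps $F\mapsto F_t$, $t<1$. So a minimizer $(F,\q)$ exists. Delete empty steps, merge equal neighbors, and relabel.

\emph{Step 2: variation of $F$.} The difficulty is that $Q$ might remain at a corner of $\mu$ for a while. Let $I_k=\{t:Q(t)=\q_k\}$. The martingale $F$ is constant on this interval. Hence $\mE[F_t(\tilde F_t-F_t)]$ is constant on $I_k$ for every $\tilde F\in\cM$.

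Let $\mathcal K$ be the set of step functions on $[0,1)$ that equal $\gamma_\q(Q(t))$ off the intervals $I_k$, and equal a constant between $\cc_k$ and $\cc_{k+1}$ on each $I_k$. This set is compact and convex. Differentiating $\cD_\alpha$ along the segment from $F$ to $\tilde F$, and using convexity of $\bar\ell$, gives
\[
\max_{\tilde\gamma\in\mathcal K}\Big\{\bar\ell(\tilde F)-\bar\ell(F)+\int_0^1\tilde\gamma(t)\,\mE[F_t(\tilde F_t-F_t)]dt\Big\}\ge0
\]
whenever $\bar\ell(\tilde F)<\infty$. By the minimax theorem one $\tilde\gamma$ works for all $\tilde F$. So $F$ minimizes $\bar\ell+\frac12|\cdot|^2_{\tilde\gamma}$.

Either $\tilde\gamma$ is a weight or it vanishes identically. In the first case $F=F^{\tilde\gamma}$ by Lemma \ref{lem:row}. The second case is impossible for hard $u$, because $\bar\ell$ is then unbounded below. Indeed, if $F^K$ is the nearest point of $K$ to $B_1$ minus $B_1$, then $\ell(\lambda F^K)=-\lambda d_K^2$ for $\lambda>0$. For soft $u$, the second case means $\bar\ell(F)=\mE u(B_1)$. Putting $\epsilon v$ in (\ref{eq:fenchel}) and differentiating at $\epsilon=0$ then gives $F=u'(B_1)$, which is not constant. In every case $Q$ is strictly increasing. So the intervals $I_k$ have length zero and $\tau$ is continuous.

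\emph{Step 3: variation of $\q$.} As in (\ref{eq:stat}),
\[
\partial_{\q_k}\cD_\alpha(F,\gamma_\q)=\tfrac12(\cc_k-\cc_{k+1})\big(\tau(\q_k)-\Gamma_{\gamma_\q}(\q_k)\big).
\]
If $\q_k>0$, this vanishes. Then $\p_k\triangleq\tau(\q_k)=\Gamma_{\gamma_\q}(\q_k)$ lies in $(0,1)$, and $Q(\p_k)=\q_k$. If $\q_r=0$, then $Q(0)=0$. Otherwise $\tau$ would vanish near zero, and the derivative would be negative for all small $\q_r>0$. So both relations also hold in this case, with $\p_r=0$.

It follows that $\tilde\gamma=\gamma_\p$ and $F=F^{\gamma_\p}$. By (\ref{eq:stat}) the point is stationary, and by (\ref{eq:plug}) its value is $d_\cc(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
By (\ref{eq:plug}) and Lemma \ref{lem:dual}, each stationary value is at least $\alpha\,\ALG$. Conversely, fix $(F,\gamma)$. The weight $\gamma+\epsilon$ has the form $\gamma_\q$ with positive $\cc$ and $\q_r=0$. By (\ref{eq:Piprop}), $\cD_\alpha(F,\gamma+\epsilon)\le\cD_\alpha(F,\gamma)+\frac\epsilon2\int_0^1Q$. Lemma \ref{lem:exist} gives a stationary value no larger than this. Let $\epsilon\to0$ and apply Lemma \ref{lem:dual}.
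\end{proof}

\subsection{ABP and SBP specialization -- convergence of the lifting levels}

Let $u$ now be the hard activation of $K$. Then $h(y)=\sup_{x\in K}(-xy)$, and $\ell$ and $\bar\ell$ are positively homogeneous. Set
\[
\cE(F,\gamma)=\Pi(\gamma)+\frac12\int_0^1\mu(\|F_t\|^2)dt>0,\qquad\mbox{so that}\qquad\cD_\alpha(F/\sqrt\alpha,\gamma)=\cE(F,\gamma)+\sqrt\alpha\,\bar\ell(F).
\]
The soft activation $-\dist(\cdot,K)$ has the same $h$ on $[-1,1]$ and $h=\infty$ elsewhere. Replacing $(F,\gamma)$ by $(\lambda F,\gamma(\cdot/\lambda^2)/\lambda)$ multiplies the hard $\cD_\alpha$ by $\lambda$. Truncations of any $F\in L^2$ with $\ell(F)<\infty$ approximate both $F$ and $\ell(F)$. So, by Lemma \ref{lem:dual}, $\ALG(\alpha,-\dist(\cdot,K))=0$ exactly when the hard $\cD_\alpha$ is nonnegative everywhere. In other words,
\begin{equation}\label{eq:ratio}
\sqrt{\aL(K)}=R_\infty\triangleq\inf\Big\{\frac{\cE(F,\gamma)}{-\ell(F)}:\ F\in L^2,\ \ell(F)<0,\ \gamma\mbox{ a weight}\Big\}.
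\end{equation}
Let $R_r$ be the same infimum over weights $\gamma_\q$ of level at most $r$. Neither infimum changes if $\cM$ and $\bar\ell$ are used instead.

\begin{lemma}\label{lem:rate}
$R_\infty>0$, $R_2^2<\alpha^{(1)}$, and $R_r\le R_\infty+C_K(\log r)/r$ for $r\ge2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the second level.} Take $\gamma=1_{[q,\infty)}$, and scale $F=F^K$ to norm $\sqrt q+\epsilon$. Then $\ell(F)=-d_K(\sqrt q+\epsilon)$, and $\Pi(\gamma)=\sqrt{2q/\pi}+o(1)$ as $q\to\infty$. Convexity of $\|F_t\|^2$ gives $\|F_t\|^2\le\|F\|^2(1-\vartheta(1-t))$, where $\vartheta={\rm Var}(F^K)/d_K^2>0$. Hence $\frac12\int\mu(\|F_t\|^2)dt\le\epsilon^2/\vartheta$, and
\[
\cE+\sqrt{\alpha^{(1)}}\,\ell(F)\le o(1)+\epsilon^2/\vartheta-\epsilon\sqrt{2/\pi}.
\]
This is negative for small $\epsilon$ and large $q$, so $R_2^2<\alpha^{(1)}$.

\emph{Step 2: two lower bounds on $\cE$.} Let $F\in L^2$ with $dF=f\,dB$. We claim that
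\begin{equation}\label{eq:Elow}
\cE(F,\gamma)\ge\sqrt{2/\pi}\,|F_0|,\qquad\cE(F,\gamma)\ge\int_0^1\sqrt{1-t}\,\|f_t\|dt .
\end{equation}
The first is (\ref{eq:Piprop}) with $T=F_0^2$. For the second, run the martingale $dY=(1-Y^2)dW$, $Y_0=0$, in the clock $t=\|Y\|^2$. It becomes $dY=w\,d\tilde W$ with $\mE w_t=\mE(1-Y_t^2)/\|1-Y_t^2\|\ge\sqrt{1-t}$. In the clock $s=\|F_t\|^2$, the integral $\int\|f_t\|d\tilde W$ is a Brownian motion, which we extend independently to $[0,F_0^2]$. Using this pair in (\ref{eq:Pi}) with $T=\|F\|^2$ gives the claim.

\emph{Step 3: stopping $F$ early.} Let $0<\epsilon\le1$, $\delta=\epsilon^{10}$, and $\ell(F)<\infty$. We show that
\begin{equation}\label{eq:stop}
\ell(F)\ge(1-\epsilon)\ell(F_{1-\delta})-C_K\,\epsilon\,\cE(F,\gamma).
\end{equation}
Fix $[x_0-d,x_0+d]\subset K$ with $d>0$. Let $g_t=\epsilon$ for $t\le1-\delta$ and $g_t=1$ afterwards. On each block $[1-2^{1-j},1-2^{-j})$, $j\ge1$, let $M$ follow $\int g\,dB$ until its increment in that block reaches $\epsilon d2^{-j/4}/6$ in absolute value. Then stop it for the rest of the block. With $M_0=0$ this gives $|M_1|\le\epsilon d$. The probability $P(t)$ of being stopped at a time $t$ of block $j$ satisfies
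\[
P(t)\le2\exp\Big(-\frac{\epsilon^2d^22^{j/2}}{72g_t^2}\Big)\le C(g_t/\epsilon)^8(1-t)^2,\qquad\mbox{so}\qquad g_t\sqrt{P(t)}\le C\epsilon\sqrt{1-t}.
\]
Choose an $\cF_{1-\delta}$-measurable endpoint $x_*$ of $K$ with $h(F_{1-\delta})=-F_{1-\delta}x_*$. The point $(1-\epsilon)x_*+\epsilon x_0+M_1$ lies in $K$, and $B_1=(1-\epsilon)B_{1-\delta}+\int g\,dB$. Therefore
\[
\ell(F)\ge(1-\epsilon)\ell(F_{1-\delta})-\epsilon|x_0F_0|-\int_0^1\|f_t\|\,g_t\sqrt{P(t)}\,dt .
\]
Now (\ref{eq:Elow}) gives (\ref{eq:stop}). The case $\epsilon=1$ shows that $R_\infty>0$.

\emph{Step 4: reducing the number of steps.} Let $\epsilon$ be small, and choose $(F,\gamma)$ with ratio at most $(1+\epsilon)R_\infty$. Write $\cE=\cE(F,\gamma)$ and $\tilde F=F_{1-\delta}$. By (\ref{eq:stop}), $-\ell(\tilde F)\ge(1-C\epsilon)|\ell(F)|$. Since $\Pi>0$, we also have $\mu(\|\tilde F\|^2)\le2\cE/\delta$.

Put $l_i=\epsilon\cE(1+\epsilon)^i$ for $i\ge0$, and let $s_i$ be the first point where $\mu+\epsilon\cE=l_i$. Interpolate the points $(s_i,l_{i+1})$ linearly up to the first $s_i\ge\|\tilde F\|^2$, and continue with slope $\max\gamma$. The resulting function $\hat\mu$ has $O(\epsilon^{-1}\log(1/\epsilon))$ pieces, all of positive slope. It satisfies $\hat\mu\ge\mu$ everywhere and $\hat\mu\le(1+\epsilon)^2(\mu+\epsilon\cE)$ on $[0,\|\tilde F\|^2]$. The weight $\tilde\gamma=\hat\mu'$ has primitive $\hat\mu-l_1$, so (\ref{eq:Piprop}) gives
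\[
\cE(\tilde F,\tilde\gamma)\le\Pi(\gamma)+\frac12\int_0^1\hat\mu(\|\tilde F_t\|^2)dt\le(1+\epsilon)^3\cE .
\]
Thus $R_r\le(1+C\epsilon)R_\infty$ once $r\ge C\epsilon^{-1}\log(1/\epsilon)$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
(i) By (\ref{eq:ratio}) and Lemma \ref{lem:rate}, it suffices to show that $\alpha^{(r)}=R_r^2$. If $\alpha$ is critical on a level at most $r$, then (\ref{eq:plug}) gives a pair with ratio exactly $\sqrt\alpha$. So $\alpha\ge R_r^2$.

Conversely, let $R_r^2<\alpha<\alpha^{(1)}$, a nonempty range by Lemma \ref{lem:rate}. Then $d_\cc(\alpha)<0$ for some $\cc$ of level at most $r$, while $d_\cc(\aL)\ge0$ by (\ref{eq:ratio}). The function $d_\cc$ is an infimum of affine functions of $\sqrt\alpha$ and is finite on $(0,\alpha^{(1)})$, so it is continuous there. It therefore vanishes somewhere in $[\aL,\alpha)$. By Lemma \ref{lem:exist}, that density is critical on a level at most $r$.

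(ii) Take a stationary point of level $r$ with $S_\alpha=0$, and let $F=F^{\gamma_\p}$. For $T>\q_2$, change the value of $\gamma_\q$ on $[T,\infty)$ from $\cc_2$ to $c$. At $c=\cc_2$ we have $\cD_\alpha=0$ and
\[
\partial_c\cD_\alpha=\frac12\int_T^\infty\Big[(1-\tau(s))-(1-\Gamma_{\gamma_\q}(s))\Big]ds .
\]
The term $1-\Gamma_{\gamma_\q}$ decays exponentially. For the other term, recall that on the last step $\chi$ is a Brownian motion conditioned to end in $K$. For $t$ near $1$, consider points within $\sqrt{1-t}$ of a finite endpoint of $K$. There the density of $\chi_t$ is at least $1/C$, and $|\Phi'|\ge1/(C\sqrt{1-t})$. Hence $Q(t)\ge1/(C\sqrt{1-t})$, and $1-\tau(s)\ge1/(Cs^2)$ for large $s$.

So the derivative is positive for large $T$. A value of $c$ slightly below $\cc_2$ gives a weight of level $r+1$ with $\cD_\alpha<0$. Thus $\alpha^{(r+1)}=R_{r+1}^2<\alpha$.
\end{proof}

\subsection{Algorithmic implications}

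For the zero margin ABP, Zhang and Sun \cite[Theorem 1]{ZS} locate a density
\[
0.7624006147\le\alpha_{\rm reg}<0.7624262932
\]
by a computer-assisted proof. Below it, Lipschitz maps come arbitrarily close to feasible points. Above it, they leave a positive average violation. Thus $\alpha_{\rm reg}=\aL([0,\infty))$; see also their Corollary 13. Their Theorem 2 gives a polynomial time algorithm that finds an exact solution, with high probability, at every density below $\alpha_{\rm reg}$. Theorem \ref{thm:hard} now yields the following.

\begin{corollary}
For the zero margin ABP, $0.76240<\lim_{r\to\infty}\alpha^{(r)}<0.76243$. At every density below this limit, the ABP can be solved in polynomial time with high probability.
\end{corollary}

So the principle proposed in \cite{StABP} holds for Lipschitz algorithms, but the limit is not the one extrapolated there. It also lies below the local entropy range $0.77$--$0.78$ with which that paper compares it. The tabulated densities, if accurate, are valid upper bounds. We have not recomputed them.

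The proof of Theorem \ref{thm:hard}(ii) also accounts for the change observed after the second level. Any critical point can be improved by prefixing $\cc$ with a slightly smaller entry, and this violates the decreasing order.

Upper bounds can be certified without solving any equation. Choose any $\p$ and $\cc$, and set $\q_k=\alpha\|F^{\gamma_\p}_{\p_k}\|^2$. If $S_\alpha\le0$, then $\alpha\ge\aL$ by (\ref{eq:plug}) and (\ref{eq:ratio}).

We have not shown that the infimum over $\cc$ in (\ref{eq:ar}) is attained. When it is, both $\cD_\alpha$ and the bracket in (\ref{eq:identity}) are minimized in $\cc$, so $\partial_\cc S_\alpha=0$ holds as well. Every solution of the full system of \cite{StABP} is covered by Theorem \ref{thm:hard}(ii).

\section{Conclusion}

For Gaussian binary perceptrons with interval constraints, each critical density of parametric fl RDT is a hardness bound for Lipschitz algorithms. The best of these bounds converge to the exact Lipschitz threshold. The same functional gives the Lipschitz value for concave, non-affine activations of at most quadratic growth, including the negative Hopfield objective $u(x)=-x^2$. In both cases the unordered $\cc$ sequence is the Lagrange multiplier of a convex form of the control problem.

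Concavity is used throughout, and we do not know whether the formula extends to other activations. It is also open whether any polynomial time algorithm passes the limit of the hierarchy.

\end{document}
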